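# On the undecidability of convergence of the projection method at a singularity of Type 2.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study affine one-parametric variational inequalities on a half-space that have a unique solution for every parameter and a single singular point, of Type 2. The projection method is applied with a fixed step size $\alpha$ such that $\alpha\|D_xF\|<2$. Every continuous, positively homogeneous, piecewise linear self-map of an orthant is embedded exactly into an iterate of such a method, and all the remaining orbits are controlled as well.

Consequently, for rational data in a certain fixed dimension, it is undecidable whether the method converges from all starting points at the singular parameter. At any given parameter it is undecidable whether all its orbits are bounded. For the projected flow, with the dimension as part of the input, stability at the singular point is coNP-hard.

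**Keywords:** one-parametric variational inequalities, singularities, projection method, stability, undecidability

## 1 Introduction.

Let $M\subset\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\times\mathbb R\to\mathbb R^n$. For each value of the parameter $t$ we look for $x\in M$ with
$$F(x,t)^T(y-x)\ge 0,\qquad \forall y\in M. \tag{1}$$
Equilibrium models, complementarity problems and optimality conditions have this form (see e.g. [10]). The solutions of (1) are the fixed points of the projection method
$$x^{k+1}=\Pi_M\big(x^k-\alpha F(x^k,t)\big). \tag{2}$$
They are also the rest points of its continuous version, the projected flow [9].

Continuation methods follow the solutions as $t$ varies. For optimization problems, Jongen, Jonker and Twilt [14] showed that generically only five types of points are met. Their indices tell where a branch of local minimizers ends, and so where a descent method is needed for a jump (see [12]). Gómez Bofill [11] carried the five types over to variational inequalities. Since $D_xF$ is not symmetric, only the sign of a determinant remains there of the quadratic index. One would like a finer index, computed from the data at a singular point, which tells how (2) behaves near it.

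We prove that no such computable index exists. This is already so at a point of Type 2, where one multiplier vanishes, for affine $F$ and **one** linear constraint. Our problems have the same indices as a strongly convex quadratic program. Moreover $\alpha\|D_xF\|<2$, the classical range of step sizes, in which the quadratic index does decide convergence for symmetric data.

The closest earlier work concerns piecewise linear maps. Stability is undecidable when the number of pieces is unrestricted [3], and for linear systems with a saturation in every coordinate [4]. For two linear pieces, not required to fit continuously, Blondel and Tsitsiklis [5] proved NP-hardness. To our knowledge decidability in this case has remained open. Corollary 1 answers the question negatively, for continuous maps and in a fixed dimension. A related result is the undecidability of termination for guarded integer loops with two linear pieces [2].

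In continuous time, two stable linear pieces can form an unstable system [6], and chaotic attractors have been observed at such singularities [18]. We know of no earlier hardness result for the flow with one constraint.

Recurrences of one threshold unit with memory are classical (see e.g. [8]), and the simulation of a network by one delayed unit appears in [19]. Such a simulation starts from prepared states, whereas stability concerns all states. Our main tool is therefore Proposition 2: *every* orbit falls exactly into the time pattern of the simulation after a bounded number of steps. Sets with distinct sums were used to encode graphs in [7]. Our coding of machines follows [15], and the use of Hooper's theorem follows [4].

The second section introduces the problems and reduces many constraints to one. The third section contains the embedding (Theorem 1), the undecidability (Theorem 2) and the hardness result for the flow (Theorem 3).

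## 2 Points of Type 2 with one constraint.

We write $y^+=\max(y,0)$, componentwise for vectors, and $\mathbf 1=(1,\dots,1)^T$. Matrices carry the spectral norm. For an $n\times n$ matrix $A$ let $VI(A)$ be problem (1) with
$$F(x,t)=Ax-te_1,\qquad M=\{x\in\mathbb R^n\mid x_1\ge0\}.$$
Divide $A$ into blocks $A_{11},A_{12},A_{21},A_{22}$, where $A_{11}$ is a number.

Let us recall the notions of [11] for this case. A generalized critical point satisfies $F=\mu e_1$, $x_1\ge0$ and $\mu x_1=0$. The reduced Jacobian is $A$ if $x_1>0$, and $A_{22}$ if $x_1=0$. The point is of Type 1 if $(x_1,\mu)\ne(0,0)$ and this matrix is regular. Its index triple consists of the numbers of negative and of positive multipliers and the sign of the determinant of the reduced Jacobian. The point is of Type 2 if $x_1=\mu=0$, both matrices are regular, and the derivative $\gamma$ of $x_1$ along the curve $F=0$ is not zero.

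**Definition 1**
*$A$ is called admissible if $\det A>0$ and $\det A_{22}>0$.*

**Proposition 1**
*For admissible $A$ the problem $VI(A)$ is regular in the sense of [11]. The point $(0,0)$ is of Type 2, and all other generalized critical points are of Type 1. For every $t$ there is exactly one solution, $x(t)=t^+A^{-1}e_1$. Its triple is $(0,1,+1)$ for $t<0$ and $(0,0,+1)$ for $t>0$.*

Proof:
From $F=\mu e_1$ we get $x=(t+\mu)A^{-1}e_1$ and $x_1=(t+\mu)\gamma$, where $\gamma=\det A_{22}/\det A>0$. Hence either $x=0$ and $\mu=-t$, or $\mu=0$ and $t>0$. The solutions are the points with $\mu\ge0$. □

We absorb the step size into the data. Then (2) is the iteration of
$$T_t(x)=\Pi_M(x-Ax+te_1),$$
where $\Pi_M$ replaces the first coordinate by its positive part.

**Remark 1**
Let $A$ be symmetric with $\|A\|<2$. If $A$ is positive definite, $T_0$ is a contraction. Otherwise $M$ contains an eigenvector $x$ with eigenvalue $\lambda\le0$, and $T_0^k(x)=(1-\lambda)^kx$. So the inertia of $A$ decides convergence.

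**Remark 2**
If all orbits of $T_0$ tend to zero, there are $C$ and $\theta<1$ such that
$$|T_t^k(x)|\le C\theta^k|x|+C|t|\qquad\text{for all } x,t,k. \tag{3}$$
Indeed, by compactness every unit vector is mapped into the ball of radius $1/2$ within a uniformly bounded number of steps. Positive homogeneity then gives (3) for $t=0$. Choose $m$ with $|T_0^m(x)|\le|x|/2$. Since $T_0$ is Lipschitz and $|T_t-T_0|\le|t|$, we get $|T_t^m(x)|\le|x|/2+C'|t|$, and (3) follows.

**Remark 3**
Let $I-A$ have first row $(a_1,\dots,a_n)$, ones on the subdiagonal and zeros elsewhere. The orbits of $T_t$ are then $x^\tau=(u_\tau,\dots,u_{\tau-n+1})$, where
$$u_\tau=\Big(t+\sum_{l=1}^n a_lu_{\tau-l}\Big)^+,\qquad \tau\ge1. \tag{4}$$
Here $\det A_{22}=1$ and $\det A=1-\sum a_l$. Conjugation of $A$ by a matrix $\operatorname{diag}(1,R)$ preserves admissibility and conjugates all the maps $T_t$.

### 2.1 Frames and the scalar recurrence.

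Given $N$, put
$$s_i=10(i+4Ni^2+16N^3i^3),\qquad S=\{s_1,\dots,s_N\}.$$
Let $P\ge100s_N$ be a multiple of $10$. Congruences are taken modulo $P$.

The residue of $s_i+s_j+s_h$ determines the first three power sums of $i,j,h$, and hence the multiset $\{i,j,h\}$. In particular the differences $s_i-s_j$, $i\ne j$, are pairwise incongruent.

**Definition 2**
*Let $D=S-S+P\mathbb Z$. Two integers are compatible if their difference lies in $D$. A frame is a set $c+S+P\mathbb Z$ or $c-S+P\mathbb Z$ with $c\in\mathbb Z$.*

**Lemma 1**
*Three pairwise compatible and pairwise incongruent integers lie in exactly one frame. This frame contains every integer that is compatible with all three.*

Proof:
Let the integers be $x_0,x_1,x_2$, with $x_1-x_0\equiv s_i-s_j$. The only frames containing $x_0$ and $x_1$ are
$$\mathcal F^+=x_0-s_j+S+P\mathbb Z,\qquad \mathcal F^-=x_0+s_i-S+P\mathbb Z.$$
Let $x$ be compatible with both, say $x-x_0\equiv s_a-s_b$ and $x-x_1\equiv s_c-s_e$. Then $\{a,j,e\}=\{b,i,c\}$ as multisets, which forces $a=b$, $a=i$ or $b=j$. Thus $x\in\mathcal F^+\cup\mathcal F^-$.

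Now let $x\in\mathcal F^+$ and $x'\in\mathcal F^-$ be incongruent to $x_0$ and $x_1$. Then $x-x'\equiv s_a+s_b-s_i-s_j$ with $a,b\notin\{i,j\}$. Compatibility would give $\{a,b,e\}=\{i,j,c\}$ for some $c,e$, and so $i=e=j$. Hence $x$ and $x'$ are not compatible, and in particular they are distinct. Taking $x_2$ for one of them gives both assertions. □

Let $B$ be an $N\times N$ matrix with
$$B_{ij}B_{ji}=0\qquad\text{for all } i,j. \tag{5}$$
Fix $W\ge\max(1,\sum|B_{ij}|)$, and put $K=8W^8$ and $n=19P/2+1$. For $l\in D$ let $b_l=B_{ij}$ if $l=P+s_i-s_j$ with $i\neq j$, and let $b_l=0$ otherwise. Define the coefficients of (4) by
$$\sum_{l=1}^n a_lw^l=-\frac K2(1+w)\sum_{l=P/2-1}^{19P/2}w^l+(1-w^2)\sum_{\substack{l\in D\\ P/2<l<19P/2}}(K+b_l)w^l. \tag{6}$$
Since $D\subset10\mathbb Z$ and $K+b_l\ge0$, they have the following properties:

- $a_l=b_l$ for $l\in D$. Thus the positive coefficients have sum at most $W$, and their lags $l$ lie in $[0.99P,1.01P]$.
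- $a_l\le0$ for $l\notin D$, and $a_l\le-K$ if in addition $P/2\le l\le19P/2$.

The factors $1+w$ and $1-w^2$ are needed only for Proposition 3.

**Proposition 2**

1. *Let $t=0$ and $\tau_0=n+6P$. For every solution of (4), with arbitrary real initial values, some frame $c\pm S+P\mathbb Z$ contains all $\tau>\tau_0$ with $u_\tau>0$. For all large $k$ the vectors $m^k=(u_{c+kP\pm s_i})_{i=1}^N$ satisfy*
$$m^{k+1}=(Bm^k)^+\ \text{ (upper sign)},\qquad m^{k+1}=(B^Tm^k)^+\ \text{ (lower sign)}.$$
2. *Let $t$ be arbitrary. Suppose that $m^k\ge0$, $m^{k+1}=(Bm^k+t\mathbf 1)^+$ and $\|m^k\|_\infty\ge4W|t|$ for all $k\ge0$. Put $u_{kP+s_i}=m_i^k$, and $u_\tau=0$ for all other $\tau\ge1$. Then (4) holds for $\tau>n$.*

Proof:
1\. Call $\tau$ active if $u_\tau>0$. For $\tau>n$ all the values $u_{\tau-l}$ in (4) are nonnegative. Put $E_\tau=\sum a_l^+u_{\tau-l}$.

If $\tau>n$ is active, let its *parent* $\pi\tau$ be a time $\tau-l$ with $a_l>0$ for which $u_{\tau-l}$ is largest. Then
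$$0<u_\tau\le E_\tau\le Wu_{\pi\tau}. \tag{7}$$
For such $\tau$ we also have the implication
$$P/2\le\tau-\tau'\le19P/2\ \text{ and }\ Ku_{\tau'}\ge E_\tau\quad\Longrightarrow\quad\tau-\tau'\in D, \tag{8}$$
since otherwise the sum in (4) is at most $E_\tau-Ku_{\tau'}\le0$.

By (7), $E_\tau\le W^ku_{\pi^k\tau}$. So (8) shows that $\tau$ is compatible with $\pi\tau$, $\pi^2\tau$ and $\pi^3\tau$, whenever these are defined. Each step from a time to its parent is congruent to some $s_i-s_j$ with $B_{ij}>0$. By (5), neither one such difference nor the sum of two is congruent to zero. Therefore any three consecutive members of a chain of parents satisfy the hypothesis of Lemma 1.

Let $\tau_*$ maximize $u$ on $[\tau_0-1.01P,\tau_0]$, and put $\mu=u_{\tau_*}$. The chain of parents of every active $\tau>\tau_0$ meets this interval. If $\mu=0$, there is thus no such $\tau$, and we are done.

Otherwise let $\mathcal F$ be the frame of $\pi\tau_*,\pi^2\tau_*,\pi^3\tau_*$. At these three times $u\ge W^{-3}\mu$. Let $\tau\in(\tau_0,\tau_0+4P]$ be active. Its chain reaches the interval above in at most five steps, so $E_\tau\le W^5\mu$. Its distance from each of the three times lies between $0.99P$ and $8.04P$. By (8) it is compatible with all three, and so $\tau\in\mathcal F$.

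An active $\tau>\tau_0+4P$ has its first three ancestors in $(\tau_0,\tau)$. By induction they lie in $\mathcal F$, and Lemma 1 gives $\tau\in\mathcal F$.

Finally, for $\tau\in\mathcal F$ with $\tau>\tau_0+n$, only lags in $D$ contribute to (4). The lag from $m_j^k$ to $m_i^{k+1}$ is $P\pm(s_i-s_j)$, with coefficient $B_{ij}$ or $B_{ji}$ respectively. All other lags within the frame have coefficient zero.

2\. For $\tau\in S+P\mathbb Z$ the last computation applies. For any other $\tau>n$ choose $k$ with $0.6P<\tau-kP\le1.6P$, and put $\mu=\|m^k\|_\infty$. Only $m^k$ can contribute to $E_\tau$, so $E_\tau\le W\mu$. If $\mu=0$, then $t=0$ and (4) holds.

Let $\mu=m_i^k>0$. Since $|t|\le\mu/(4W)$, there are indices $j,h$ with
$$B_{ij}>0,\quad m_j^{k-1}\ge\frac{\mu}{2W},\qquad B_{jh}>0,\quad m_h^{k-2}\ge\frac{\mu}{4W^2}.$$
By (5), $i,j,h$ are distinct. By Lemma 1 one of the three corresponding times is not compatible with $\tau$, and its lag lies in $[P/2,4P]$. Hence
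$$t+\sum a_lu_{\tau-l}\le2W\mu-\frac{K\mu}{4W^2}\le0.\qquad\square$$

The next lemma is the strict bounded real lemma, a case of the Kalman–Yakubovich–Popov lemma.

**Lemma 2** *(see [17])*
*Let $Z$ be a real square matrix with $Z_{11}$ a number. Suppose that $Z_{22}$ has spectral radius less than one, and that $|Z_{11}+Z_{12}(\zeta I-Z_{22})^{-1}Z_{21}|<1$ for $|\zeta|=1$. Then the conjugate of $Z$ by some real matrix $\operatorname{diag}(1,R)$ has norm less than one.*

**Proposition 3**
*One can choose $P$, depending only on $N$ and $W$, such that the recurrence (4), (6) is linearly conjugate to $T_t$ for an admissible $A$ with $\|A\|<2$. For rational $B$ and $W$, a rational such $A$ can be computed.*

Proof:
Take $A$ as in Remark 3. Setting $w=1$ in (6) gives $\sum a_l<0$, so $A$ is admissible.

For $Z=A/2$ the block $Z_{22}$ has spectral radius $1/2$. The function in Lemma 2 equals
$$\tfrac12\Big(1-\sum a_lw^{l-1}\Big),\qquad w=\frac1{1-2\zeta}.$$
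For $|\zeta|=1$ we have $|1-w|\ge2/3$ and $|w|\le1$, with $|w|=1$ only for $w=-1$. The second sum in (6) has at most $9N^2$ terms. Therefore
$$\Big|\sum a_lw^{l-1}\Big|\le\big(\tfrac32+36N^2\big)K\,|1+w|\,|w|^{P/2-2}.$$
The right-hand side tends to zero uniformly in $\zeta$ as $P\to\infty$. So Lemma 2 applies for large $P$. Its conclusion is an open condition on $R$, and a rational $R$ is found by enumeration. □

## 3 Some limits for the analysis of singular points.

### 3.1 The projection method.

Let $\Phi:\mathbb R^d_+\to\mathbb R^d_+$ be continuous, positively homogeneous and piecewise linear. Each component is a maximum of minima of its linear pieces [16]. Maxima and minima can be written with positive parts, and a real number $y$ can be stored as the pair $y^+,(-y)^+$. Hence
$$\Phi=\psi_\ell\circ\dots\circ\psi_1,\qquad\psi_k(y)=(B_ky)^+, \tag{9}$$
with suitable rectangular matrices $B_k$. By appending identities we may assume that $\ell\ge3$ and $B_\ell=I$.

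**Theorem 1**
*For every such $\Phi$ there is an admissible matrix $A$ with $\|A\|<2$ and the following properties.*

1. *There are $\nu\ge1$ and a continuous, injective, positively homogeneous map $\iota:\mathbb R_+^d\to M$ with $T_0^\nu\circ\iota=\iota\circ\Phi$.*
2. *All orbits of $T_0$ tend to zero if and only if all orbits of $\Phi$ do. The same holds for reaching zero in finitely many steps.*
3. *If an orbit of $\Phi$ tends to infinity, then for every $t$ an orbit of $T_t$ tends to infinity. For $t\neq0$ it can be started in a ball $|x|\le C|t|$, with $C$ independent of $t$.*

*The size of $A$ depends only on the sizes of the $B_k$ and on a bound for their entries. For rational $B_k$, a rational $A$ can be computed.*

Proof:
*The matrix $B$.* We arrange the coordinates in $\ell$ layers, indexed modulo $\ell$. Layer $k$ contains a vector $y_k$ of the size of the output of $\psi_k$, and two numbers $p_k,q_k$. Apart from the terms in $v$ added below, the map $m\mapsto Bm$ is
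$$y_k\leftarrow B_ky_{k-1}-(2p_{k-1}-q_{k-1})\mathbf 1,\qquad p_k\leftarrow\mathbf 1^Ty_{k-1},\qquad q_k\leftarrow2\cdot\mathbf 1^Ty_{k-1}.$$
Let $W_0\ge1$ bound the sum of the absolute values of these weights.

We add one coordinate $v$ to layer 1. It receives weight $-1$ from every coordinate of layer 0, and it enters every coordinate of layer 2 with weight $W_0^2$. Since $\ell\ge3$, condition (5) holds. Let $A$ be given by Proposition 3. We argue in the coordinates of Remark 3.

*The transposed iteration dies.* Under $m\mapsto(B^Tm)^+$, layer $k-1$ is computed from layer $k$. Let layer 2 have coordinate sum $\sigma$. One step later $v=W_0^2\sigma$, and the other coordinates of layer 1 are at most $W_0\sigma$. After one more step layer 0 is therefore zero. This holds at all times from the second step on, so every orbit in $\mathbb R_+^N$ is zero after $\ell+1$ steps.

*Assertion 1.* Let $m^0$ have $y_0=\xi$, $p_0=\mathbf 1^T\xi$, $q_0=2p_0$ and all other coordinates zero. Under $m\mapsto(Bm)^+$ the vector $m^\ell$ has the same form, with $\Phi(\xi)$ in place of $\xi$. Let $u$ be the sequence of Proposition 2.2, and put $\iota(\xi)=(u_n,\dots,u_1)$. This vector contains the coordinates of $\xi$, and $T_0^{\ell P}\iota(\xi)=\iota(\Phi(\xi))$.

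*Assertion 2.* Necessity follows from assertion 1. For sufficiency we apply Proposition 2.1 to an arbitrary orbit of $T_0$. With the lower sign the orbit reaches zero. With the upper sign it eventually follows $m\mapsto(Bm)^+$. After two steps of this map we have $v=0$ and $q_k=2p_k$ in every layer. From then on $y_k\leftarrow\psi_k(y_{k-1})$. So the layers carry $\ell$ independent orbits of $\Phi$ together with their intermediate values in (9).

*Assertion 3.* For $t=0$ use assertion 1. For $t\ne0$ consider $m\mapsto(Bm+t\mathbf 1)^+$ on $\mathbb R^N_+$. Suppose that $v=0$, and that $2p_k-q_k=t$ and $\mathbf 1^Ty_k\ge|t|$ in every layer. The next step then preserves the two equalities and gives exactly $y_k\leftarrow\psi_k(y_{k-1})$.

Let the orbit of $\xi$ tend to infinity. Its points are bounded away from zero. So are all its intermediate vectors in (9), since the $\psi_k$ are Lipschitz and vanish at zero. Multiply $\xi$ by $C_1|t|$, with $C_1$ so large that all these vectors have maximum norm at least $4W|t|$. Start from
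$$y_k=\psi_k\circ\dots\circ\psi_1(\xi),\quad p_k=|t|+t,\quad q_k=2|t|+t\quad(0\le k<\ell),\qquad v=0.$$
Proposition 2.2 turns the resulting sequence into the required orbit. □

A Turing machine is called *immortal* if it runs forever from some state and some tape content, where the tape may be arbitrary and infinite. Otherwise it is *mortal*. By Hooper's theorem [13], immortality is undecidable. We need a version in which the machine enters only through constants.

**Lemma 3**
*There are $d$, finitely many disjoint closed rational boxes $Q_i\subset[0,1]^d$ and rational matrices $L_i$ with the following property. From every Turing machine one can compute rational vectors $c_i$, lying in a fixed bounded set, such that the map*
$$f(\xi)=L_i\xi+c_i\quad(\xi\in Q_i)$$
*takes values in $[0,2]^d$, and has an infinite orbit in $\bigcup Q_i$ exactly when the machine is immortal.*

Proof:
Code the states and tape symbols by binary blocks of equal length. A configuration is then a pair of infinite words: the left half of the tape, and the state followed by the right half. The machine becomes a finite list $w$ of mutually exclusive rules, each replacing a pair of prefixes by another pair. A block that is not a legal code matches no rule. In an infinite run such a block is never read, and it may be replaced by a blank. So the rules have an infinite run from some pair of words exactly when the machine is immortal.

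Fix an interpreter with finitely many states and stacks, over an alphabet $\{0,\dots,\kappa-1\}$ in which $0$ is an end marker. Two stacks hold the configuration, one holds the list, and the others are scratch space. A *load* step overwrites the list stack with $w00\dots$, fills the scratch stacks with zeros, and enters the initial state. The interpreter then tries the rules in turn, restoring the configuration after each mismatch. If a rule matches, it applies the rule and loads again. If none matches, it stops.

After a load, the number of steps until the next load or stop has a bound $h\ge1$, computable from $w$ and independent of the configuration. Add a timer which is set to $0$ by a load, increases by $1/h$ at every other step, and must stay in $[0,1]$. Every infinite run, from any state and any stack contents, now contains a load. So an infinite run exists exactly when the machine is immortal.

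Represent the state by one coordinate, the timer by another, and each stack by a number $s\in[0,1]$. Pushing the letter $i$ is the map $s\mapsto(2i+s)/(2\kappa)$. The images $J_i$ of these maps are disjoint closed intervals, and popping is the inverse map on $J_i$. Take one box for each state and each choice of top letters at which the interpreter does not stop. On each box a step is affine. The machine enters only through the code of $w00\dots$ and the number $1/h$.

Runs of the interpreter give orbits of $f$. Conversely, decode any $s\in[0,1]$ by popping as long as possible and then padding with zeros. On the boxes this decoding commutes with the steps, so infinite orbits give infinite runs. □

**Theorem 2**
*There are a dimension $n$ and an algorithm which assigns to every Turing machine an admissible rational $n\times n$ matrix $A$ with $\|A\|<2$, such that the following holds.*

- *If the machine is mortal, every orbit of $T_0$ reaches the solution $0$ in finitely many steps, and (3) holds.*
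- *If the machine is immortal, then for every $t$ some orbit of $T_t$ tends to infinity. It can be started within distance $C|t|$ of the solution if $t\ne0$, and arbitrarily near the solution if $t=0$.*

Proof:
Take $f$ from Lemma 3, and let $(\xi,z,v)\in\mathbb R_+^d\times\mathbb R_+\times\mathbb R_+$. Let $\rho_i$ be the $\ell^1$-distance from $\xi$ to $zQ_i$. It is a sum of positive parts of linear forms in $(\xi,z)$. Put
$$\rho=\min_i\rho_i,\qquad\xi'=\sum_i\big(L_i\xi+c_iz-C_0\rho_i\mathbf 1\big)^+.$$
The boxes have positive mutual distances and the $c_i$ are bounded. Hence one constant $C_0$ ensures, for all machines, that $\xi'=zf(\xi/z)$ whenever $z>0$ and $\rho=0$. Define
$$\Phi(\xi,z,v)=2\Big(\min(\xi',2v\mathbf 1),\ \min(z,2v),\ \big(\min(2v-z,\,z-\rho)\big)^+\Big).$$
This map has a representation (9) of fixed size, with uniformly bounded rational entries.

An infinite orbit $(\xi_k)$ of $f$ gives the orbit $2^k(\xi_k,1,1)$ of $\Phi$, which tends to infinity.

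Conversely, let $(\xi_k,z_k,v_k)$ be an orbit of $\Phi$ that never reaches zero. Since $v=0$ implies $\Phi=0$, all $v_k$ are positive. The formula for $v_{k+1}$ then gives $2v_k>z_k>0$, and so $z_{k+1}=2z_k$. The numbers $e_k=1-v_k/z_k$ are less than $1$ and satisfy
$$e_{k+1}=\max\big(2e_k,\ \rho(\xi_k,z_k)/z_k\big)\ge0.$$
A positive $e_k$ would eventually be doubled beyond $1$. Thus $e_k=0$ and $\rho(\xi_k,z_k)=0$ for all $k\ge1$, and $(\xi_k/z_k)_{k\ge1}$ is an infinite orbit of $f$.

For a mortal machine all orbits of $\Phi$ therefore reach zero. Theorem 1 and Remark 2 complete the proof. □

**Corollary 1**
*In a certain fixed dimension, the following questions are undecidable for admissible rational $A$ with $\|A\|<2$.*

1. *Does the projection method at $t=0$ converge to the solution from all nearby starting points?*
2. *For a given $t$, are all orbits of the projection method bounded?*

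*In particular, asymptotic stability is undecidable for rational continuous maps consisting of two linear pieces separated by a hyperplane.*

Indeed, $T_0$ is linear on each side of the hyperplane $e_1^T(I-A)x=0$.

### 3.2 The projected flow and other remarks.

The projected flow at $t=0$ is $\dot x=-Ax$, with the first component of the right-hand side replaced by its positive part when $x_1=0$. Its trajectories in $M$ exist, are unique, and depend continuously on the starting point [9].

We use the following result on the clique number $\omega$ (see [1]). Given a graph and an integer $h\ge1$, it is NP-hard to distinguish the case $\omega\le h$ from the case $\omega\ge400h$.

**Theorem 3**
*From a graph and an integer $h\ge1$ one can compute in polynomial time an admissible rational matrix $A$ with the following property. If $\omega\le h$, the origin is globally exponentially stable for the projected flow. If $\omega\ge400h$, there are unbounded trajectories starting arbitrarily near the origin. Hence, with the dimension as part of the input, stability of the flow at the point of Type 2 is coNP-hard.*

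Proof:
*Step 1: the matrix.* Let the vertices be $1,\dots,N$. Take $S$ as in Section 2.1 and $P=100s_N$. Let $G$ consist of the integers congruent to $0$ or to some $s_i-s_j$ with $i,j$ adjacent. A set of integers with all differences in $G$ lies in a frame, by Lemma 1 and its proof, and its indices form a clique. Thus:

(∗) *A set of integers with all differences in $G$ meets at most $\omega$ residue classes.*

Let $\chi(s)$ be $1$ for $\operatorname{dist}(s,G)\le0.6$, be $0$ for $\operatorname{dist}(s,G)\ge0.7$, and be linear in between. In this proof put $\beta=1/(20h)$ and $K=82N^4$. Define
$$k(s)=\beta\Big(\chi(s)\cos(2\pi s)\,1_{[P/2,3P/2]}(s)-K(1-\chi(s))\Big)\qquad(0\le s\le3P),$$
and $k(s)=0$ for $s>3P$.

With $z=e^{-s/(3P)}$, the quotient $k(s)/z$ is a function of $z\in[0,1]$ whose Lipschitz constant is polynomial in $N$. A Bernstein polynomial of polynomial degree, with the sampled values rounded to rationals, approximates it within $1/(3000P)$. So in polynomial time we obtain rational $c_j$ with
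$$\tilde k(s)=\sum_{j=1}^{n-1}c_je^{-js/(3P)},\qquad\|\tilde k-k\|_{L^1(0,\infty)}\le10^{-3}.$$

Write $x=(u,w_1,\dots,w_{n-1})$ and $y=\sum w_j$. Let $\dot x=-Ax$ be the system
$$\dot u=10^4(y-u),\qquad\dot w_j=-\frac j{3P}w_j+c_ju.$$
The block $A_{22}$ is diagonal and positive. Its Schur complement is $10^4(1-\int\tilde k)$, which is positive because $\int k<0$. So $A$ is admissible. Along the projected flow $y=y_0+\tilde k*u$, where $y_0$ decays exponentially.

*Step 2: stability for $\omega\le h$.* We claim that for $u\ge0$ with compact support
$$\int u\,(k*u)\le5\beta\omega\|u\|_2^2\le\tfrac14\|u\|_2^2. \tag{10}$$

For integers $l$ define $\kappa(l)$ as follows. It is $1$ if $\operatorname{dist}(l,G)\le1$ and $|l|\le1.1P$. It is $-K$ if $\operatorname{dist}(l,G)\ge2$ and $|l|\le2.2P$. Otherwise it is $0$. The value $1$ is taken at most $\Delta=9N^2$ times. With $m_a=\int_a^{a+1}u$ we have
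$$\int u\,(k*u)\le\frac\beta2\sum_{a,a'}\kappa(a-a')m_am_{a'},\qquad\sum m_a^2\le\|u\|_2^2.$$

Let $\lambda>0$ be the maximum of the double sum over nonnegative unit vectors on a finite index set. Rescale a maximizer $m$ so that its largest entry is $m_{a_*}=1$. Then $\sum_{a'}\kappa(a-a')m_{a'}=\lambda m_a$ whenever $m_a>0$. Put
$$X=\{a\mid\kappa(a-a_*)=1,\ m_a\ge1/\Delta\}.$$
The equation at $a_*$ gives $\lambda\le|X|+1$. For $a,a'\in X$ we have $\operatorname{dist}(a-a',G)\le1$, since otherwise $\lambda m_a\le\Delta-K/\Delta<0$.

Write each $a\in X$ as $a_*+b+e$ with $b\in G$ and $|e|\le1$. As $G\subset10\mathbb Z$, the differences of these $b$ lie in $G$. By (∗) they meet at most $\omega$ residue classes, each at most three times. Hence $|X|\le9\omega$ and $\lambda\le10\omega$, which proves (10).

Along a trajectory, $u\dot u=10^4(uy-u^2)$ almost everywhere. With norms taken over any interval $[0,\tau]$, (10) yields
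$$\|u\|_2^2\le u(0)^2+\|y_0\|_2\|u\|_2+\tfrac12\|u\|_2^2.$$
So $u\in L^2(0,\infty)$. It follows that $w_j\to0$, and then that $u\to0$. The argument of Remark 2, applied to the time-one map, gives exponential stability.

*Step 3: instability for $\omega\ge400h$.* Let $\mathcal C\subset S$ correspond to a maximum clique. Put $U(\tau)=\cos2\pi\tau$ where $\operatorname{dist}(\tau,\mathcal C)\le1/4$, and $U=0$ elsewhere. Prescribe the history $u=U$ on $I_0=(-\infty,P/2]$. Start at time $P/2$ with the values $w_j$ produced by this history, so that $y=\tilde k*u$.

Let $\varphi_0=0$ and $R_0=1$. We construct $\varphi_j$ and $R_j$, with $|\varphi_j-\varphi_{j-1}-P|\le0.01$ and $R_j\ge4R_{j-1}$, such that on $I_j=(\varphi_{j-1}+P/2,\ \varphi_j+P/2]$
$$|u-R_jU(\cdot-\varphi_j)|\le0.01R_j,\qquad u=0\ \text{ at distance}\ge0.26\text{ from }\varphi_j+\mathcal C. \tag{11}$$

Suppose that (11) holds up to $j$, and write
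$$\beta\int_{I_j}e^{-2\pi \mathrm i(\sigma-\varphi_j)}u(\sigma)\,d\sigma=Re^{-2\pi \mathrm i\theta}.$$
This number differs from $\beta\omega R_j/4$ by at most $0.0052\beta\omega R_j$. Since $\beta\omega\ge20$, we may take $4R_j\le R\le0.26\beta\omega R_j$ and $|\theta|\le0.01$. Put $R_{j+1}=R$ and $\varphi=\varphi_{j+1}=\varphi_j+P+\theta$.

Consider the largest initial part of $I_{j+1}$ on which $u\le2R$ and on which $u=0$ at distance at least $0.27$ from $\varphi+\mathcal C$. Let $\tau$ lie in this part, and write $\tau-\varphi=b+e$ with $b\in\mathbb Z$ and $|e|\le1/2$.

If $b\in\mathcal C$ and $|e|\le0.3$, every lag up to $3P$ from the support of $u$ is within $0.59$ of $G$. Hence $k*u(\tau)=R\cos2\pi e$.

For any such $\tau$, only $I_j$ can contribute positively to $k*u(\tau)$. At the lags from the support of $u$ in $I_j$ we have $k(s)\le\beta\cos2\pi s-\beta(K-1)(1-\chi(s))$. Therefore
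$$k*u(\tau)\le R\cos2\pi e-\beta(K-1)\int_{I_j}(1-\chi(\tau-\sigma))u(\sigma)\,d\sigma.$$
For $|e|\ge0.3$ this is at most $-0.3R$.

It remains to treat $|e|\le0.3$ and $b\notin\mathcal C$. By (∗) there is $c\in\mathcal C$ with $b-c\notin G$. Then $\chi(\tau-\sigma)=0$ on one of the two intervals $\varphi_j+c\pm[0.01,0.25]$. Each of them carries mass at least $0.14R_j$. So $k*u(\tau)\le R-0.14\beta(K-1)R_j\le-R$.

Since $|y-k*u|\le0.002R$, we conclude that
$$|y^+-RU(\cdot-\varphi)|\le0.002R,\qquad y\le-0.029R\ \text{ at distance}\ge0.255\text{ from }\varphi+\mathcal C.$$
The function $RU$ has Lipschitz constant $2\pi R$. Whenever $u$ differs from $RU(\cdot-\varphi)$ by more than $0.003R$, it moves towards it with speed at least $10R$. So the difference never exceeds $0.003R$. The bound on $y$ then forces $u=0$ at distance at least $0.26$ from $\varphi+\mathcal C$.

These estimates improve strictly on the conditions defining the initial part, and $y<0$ wherever $u$ is required to vanish. So the initial part is all of $I_{j+1}$, and (11) holds for $j+1$. The trajectory is unbounded, and so are its positive multiples. □

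**Remark 4**
By Proposition 1, all problems in Theorems 2 and 3 have the same singularity and the same index triples as the minimization of $\frac12|x|^2-tx_1$ over $M$. By Theorem 2, no computable refinement of these indices can take over the role that the inertia has in Remark 1.

**Remark 5**
Theorem 2 concerns exact data and a fixed step size. Its divergent orbits are not claimed to survive perturbations of $A$. In our examples $1\le\|A\|<2$, so arbitrarily small steps are not covered. Also $|\det(I-A)|=K/2>1$, with $K$ as in (6), so for $t>0$ the solution itself is unstable, and (3) only confines the iterates to a distance of order $t$. For the flow we have proved only hardness, and the decidability of its stability remains open.
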